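# Network Non-Neutrality with Many ISPs: The Content Provider's Leverage Under Log-Concave Tastes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether competition from many neutral ISPs removes the advantage that one ISP gains by charging a subscription content provider (CP). One of $N$ ISPs charges a per-subscriber fee, and the CP may respond with a different price on every ISP. All end-users connect and value the content at $V$. Their tastes for ISPs are i.i.d., with a smooth log-concave density whose support is unbounded below.

If the CP must serve everyone, the non-neutral ISP can secure at least a fraction $1/(5+\ln N)$ of the market. When tastes are bounded above, she can secure a fraction that does not vanish as $N$ grows. If the CP may refuse the fee, let $\mu$ be the ISPs' margin under neutrality and $X=\min\{N,V/\mu\}$. For $X\ge1$, non-neutrality multiplies the ISP's equilibrium payoff by at least $X/(5+\ln X)$. Logit demand attains both logarithmic bounds asymptotically.

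For two ISPs on a Hotelling line with a symmetric log-concave density, and a CP who must serve everyone, the equilibrium share lies between the sharp bounds $3/4$ and $1-e^{-3}/2$.

## 1. Introduction

A recurring argument in the net-neutrality debate is that competition among Internet Service Providers (ISPs) can replace regulation. The argument seems strongest when the Content Provider (CP) sells subscriptions. If one ISP charges her, she can offer discounts on the others and steer end-users toward them.

Lotfi, Kesidis and Sarkar [1] call this ability the *leverage* of the CP. They study two ISPs, uniformly distributed end-users, and a CP who serves the whole market. In their model, the leverage stops the non-neutral ISP at $3/4$ of the market and $9/4$ times her neutral payoff, however high her fee. In this paper, we ask how far the non-neutral ISP gets when the CP has *many* neutral ISPs to steer end-users toward.

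Models of this kind descend from the two-sided markets of [2] and [3]. The sequel [4] to [1] keeps two ISPs and lets an advertising-funded CP discriminate in quality. Gans [5] allows payments from end-users to CPs and argues that ISP competition may not substitute for regulation; see also [6]. The fees that competing platforms charge small sellers are studied in [7] and [8], and [9] shows that adding platforms can produce a dominant one. Our problem also resembles that of a supplier facing one powerful retailer among several, which [10] studies under quantity competition. We know of no earlier bounds on what a lone non-neutral ISP obtains against a price-discriminating CP that hold for every $N$ and across a nonparametric class of tastes.

We describe the market in Section 2 and prove such bounds by backward induction in Section 3. The main step shows that a CP who pays the fee offers no discount at all until the non-neutral ISP holds roughly $1/\ln N$ of the market, against $1/N$ under neutrality. Section 4 discusses the implications, and the Appendix contains the proofs.

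## 2. Market Model

We keep the players and the timing of [1]. To accommodate $N\geq2$ ISPs, we replace the Hotelling line by the random-utility model of Perloff and Salop [11].

#### The ISPs

ISP $0$ is non-neutral and ISPs $1,\dots,N-1$ are neutral. ISP $i$ has a per-connection cost $c$ and charges end-users $p_i\in\mathbb R$. ISP 0 also demands a fee $\tilde p\ge0$ from the CP for each subscriber on her network.

#### The CP

There is one CP, denoted by G. She charges the users of ISP $i$ a price $q_i\in\mathbb R$, and need not treat the neutral ISPs alike. If she refuses the fee, she is blocked on ISP 0, which we record as $q_0=\infty$.

#### The End-Users

There is a unit mass of end-users, each valuing the content at $V>0$. A user of ISP $i$ subscribes if and only if $q_i\le V$, and obtains

$$\varepsilon_i-p_i+(V-q_i)^+ .$$

The tastes $\varepsilon_0,\dots,\varepsilon_{N-1}$ are independent, with distribution function $F$ and density $f$. We assume that $f$ is log-concave, continuously differentiable on $\mathbb R$, and positive exactly on $(-\infty,b)$, where $b\le\infty$. Normal, logistic and Gumbel tastes qualify. So does $F(y)=e^{-|y|^3}$ for $y\le0$, which is bounded above. We write $B=\max f$.

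#### Payoffs

Let $n_i$ be the market share of ISP $i$. Put $a_0=\tilde p$, and $a_i=0$ for $i\ge1$. The payoffs are

$$\pi_i=\big(p_i-c+a_i\mathbf 1_{\{q_i\le V\}}\big)n_i,\qquad \pi_G=\sum_{i:\,q_i\le V}(q_i-a_i)n_i .$$

#### Assumptions about the Market

As in [1], every end-user joins exactly one ISP. For the CP we consider two regimes.

- Under **full coverage**, the regime solved in [1], G must accept the fee and choose $q_i\le V$ for all $i$.
- Under **free refusal**, her choice is unrestricted.

In [1], the valuation of the content varies with the user's location. Ours is common to all users. Theorem 5 shows that this simplification still reproduces the equilibrium shares and ISP payoffs of [1].

#### Timing

1. ISP 0 announces $\tilde p$.
2. G responds with $q_0,\dots,q_{N-1}$.
3. The ISPs simultaneously choose their connection prices.
4. End-users choose their ISPs.

Equilibrium means sub-game perfect equilibrium in pure strategies.

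| Symbol | Description |
|---|---|
| $x_i$ | common part of the utility offered by ISP $i$ |
| $s_i$ | value per user that G leaves to ISP $i$ and her users |
| $n_i,\ m_i$ | share and margin of ISP $i$ |
| $\mu$ | margin of each ISP in the neutral market |
| $\Gamma$ | payoff of ISP 0 divided by her neutral payoff |

*Table 1: Main symbols*

## 3. The Sub-Game Perfect Equilibrium

#### Stage 4: End-users decide

Put $x_i=(V-q_i)^+-(p_i-c)$. Each user maximizes $x_i+\varepsilon_i$, so

$$n_i(x)=\int f(y-x_i)\prod_{l\ne i}F(y-x_l)\,dy>0. \tag{1}$$

#### Stage 3: ISPs set the connection prices

Let $s_i=V-q_i+a_i$ if $q_i\le V$, and $s_i=0$ otherwise. Then $\pi_i=(s_i-x_i)n_i(x)$, and choosing $p_i$ amounts to choosing $x_i$. Writing $\partial_i=\partial/\partial x_i$, the first order conditions are

$$s_i=x_i+m_i(x),\qquad m_i=\frac{n_i}{\partial_i n_i}. \tag{2}$$

By Lemma 2 in the Appendix, (2) has exactly one solution, and it is the unique equilibrium of this stage. Thus $\pi_i=n_im_i$. Neither $n_i$ nor $m_i$ changes when a constant is added to all coordinates of $x$. We write $\mu=m_i(0,\dots,0)$.

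#### Stage 2: G sets the subscription prices

On a neutral ISP, a price above $V$ is strictly worse for G than the price $V$, since both give $s_j=0$. A price $q_0>V$ is equivalent to refusal. If G accepts, her payoff is $V-C$, and she minimizes the *loss*

$$C=\sum_i s_in_i\qquad\text{subject to}\qquad s_0\ge\tilde p,\quad s_j\ge0\ \ (j\ge1). \tag{3}$$

When $\tilde p=0$ she chooses $s=0$, and each ISP earns $\mu/N$. This is the neutral market. Accordingly, $\Gamma=N\pi_0/\mu$.

We call G *passive* if she charges $V$ on every ISP. Let $\bar n(\tilde p)$ and $\bar\pi(\tilde p)$ be the share and payoff of ISP 0 against a passive G. By Lemma 2, both are continuous and strictly increasing, with ranges $[1/N,1)$ and $[\mu/N,\infty)$.

Define $\nu_N\in(0,1)$ and $\nu_f$ by

$$\nu_N\big(5+\ln(N\nu_N)\big)=1,\qquad \nu_f=\min\Big\{\tfrac1{10},\ 1-F\big(b-\tfrac1{6B}\big)\Big\},$$

with $\nu_f=0$ if $b=\infty$. Note that $\nu_N\ge1/(5+\ln N)$. If $b<\infty$, then $\nu_f$ is positive and does not depend on $N$. Let $\nu=\max\{1/N,\nu_N,\nu_f\}$, and define $\tilde p^*$ by $\bar n(\tilde p^*)=\nu$.

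**Theorem 1.** *For every $\tilde p>0$, problem (3) has a solution, and every solution has the following properties.*

1. *$q_0=V$. For every neutral ISP $j$, we have $V-\tilde p<q_j\le V$ and $x_j<x_0$.*
2. *If $q_j<V$ for some $j$, then $n_0\ge\nu$.*
3. *If $\tilde p\le\tilde p^*$, then G is passive.*

#### Stage 1: The non-neutral ISP sets $\tilde p$

**Theorem 2.** *Under full coverage, ISP 0 strictly prefers $\tilde p^*$ to every lower fee. After any fee $\tilde p\ge\tilde p^*$ and any optimal response of G,*

$$n_0\ge\nu\ge\max\Big\{\frac1{5+\ln N},\ \nu_f\Big\},\qquad \pi_0\ge\max\Big\{\frac{\mu}{5+\ln N},\ \frac{\nu_f^2}{B}\Big\}.$$

When G may refuse, the value of the content also matters.

**Theorem 3.** *Under free refusal an equilibrium exists. Let $X=\min\{N,V/\mu\}$. Every equilibrium has the following properties.*

1. *G accepts a positive fee, and $\Gamma>1$.*
2. *If $X\ge1$, then $\Gamma\ge X/(5+\ln X)$.*
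3. *$\Gamma\le1+V/\mu$ and $n_0\le 1/N+\sqrt{BV/N}$.*
4. *If $V$ exceeds a threshold depending on $f$ and $N$, then $n_0\ge\nu$.*

Neither the logarithm nor its coefficient can be improved.

**Theorem 4.** *Let $F(y)=\exp(-e^{-y})$, so that demand is logit. Under full coverage, uniformly over $\tilde p\ge\tilde p^*$,*

$$1/n_0=\ln N-\ln\ln N+O(1)\qquad(N\to\infty).$$

*Under free refusal, uniformly over equilibria,*

$$\Gamma=(1+o(1))\,X/\ln X\qquad(X\to\infty).$$

For two ISPs the range of outcomes can be bounded exactly. Here only the difference $\theta=\varepsilon_1-\varepsilon_0$ matters, and it can be read as a location on a Hotelling line. In the next theorem we drop the assumptions on $f$ and specify the law of $\theta$ directly.

**Theorem 5.** *Let $N=2$, and let $\theta$ have any even log-concave density. Under full coverage an equilibrium exists, and every equilibrium satisfies*

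$$\frac34\le n_0\le1-\frac{e^{-3}}2\approx0.975,\qquad \frac94\le\Gamma\le4e^3-4+e^{-3}\approx76.4 .$$

*The uniform density attains both lower bounds, and the Laplace density attains both upper bounds.*

## 4. Discussion

The mechanism behind Theorem 1 is as follows. G cannot raise $q_0$ above $V$, because users would keep the connection and drop the content. To steer users away from ISP 0, she must therefore give discounts on other ISPs. A discount is paid to all the existing customers of an ISP, while it moves only marginal ones. It does not pay until ISP 0 is large.

Under full coverage, additional competitors thus help G very little. ISP 0 can secure at least $16\%$ of a market with 20 ISPs, and at least $13\%$ of a market with 100. When tastes are bounded above, the total ISP profit $\mu$ of the neutral market tends to zero as $N$ grows [11]. The payoff that ISP 0 can secure nevertheless stays above the constant $\nu_f^2/B$.

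The right to refuse changes this. By Theorem 3(3), the extra payoff of ISP 0 is then at most $V/N$, and for fixed $V$ and $f$ her share vanishes at a polynomial rate. Even so, when $\mu\le V\le N\mu$, her payoff is at least $V/N$ divided by $5+\ln(V/\mu)$. Up to this logarithmic factor, she earns the whole content revenue of her original customers.

Theorem 5 places the result of [1] within a family. For $\theta$ uniform on $[-t,t]$, it gives the share $3/4$ and the payoff $9t/8$ found there. Among symmetric log-concave densities, this is the case in which the leverage works *best*.

End-users do not lose from the fee. Lemma 2 gives $x_i\ge-\mu$, so every ISP offers them at least the utility she offers in the neutral market.

Our results depend on a covered access market and a common valuation of the content. We have not proved a ceiling on $n_0$ like that of Theorem 5 for $N\ge3$. Such a ceiling, and the case of several non-neutral ISPs, are directions for further work.

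## Appendix

### A. Proof of Theorems 1 and 2

Lemmas 1 and 2 collect properties of Stage 3. The log-concavity of demand, the monotonicity of margins, and the existence and uniqueness of the price equilibrium go back to [12] and [13]. We include short proofs for our setting. Lemmas 3 and 4 are the estimates specific to the problem of G.

We use three standard facts.

- Marginals of a log-concave function are log-concave [14]. In particular, $F$ is log-concave.
- Where they are defined, $f'/f$ and $f/F$ are nonincreasing. For $d\geq0$, the ratios $f(y-d)/f(y)$ and $F(y-d)/F(y)$ are nondecreasing in $y$, and $f(y+d)/f(y)$ is nonincreasing.
- (Chebyshev's inequality.) Multiplying a weight by a nonnegative nondecreasing factor does not lower the weighted mean of a nondecreasing function. Reversing either monotonicity reverses the conclusion.

Write $f_i=f(y-x_i)$, $f_i'=f'(y-x_i)$ and $F_i=F(y-x_i)$. All integrals are over $y$. Since $f$ is bounded and unimodal, $f'$ is integrable, so $n_i$ is twice continuously differentiable. For $i\ne j$, put

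$$w_{ij}=w_{ji}=-\partial_jn_i=\int f_if_j\prod_{l\ne i,j}F_l>0,\qquad \alpha_{ij}=\partial_i\ln w_{ij}.$$

Differentiation and integration by parts give

$$\partial_in_i=\sum_{j\ne i}w_{ij}=\int f_i\Big(\prod_{l\ne i}F_l\Big)'=\int(-f_i')\prod_{l\ne i}F_l,\qquad \partial_in_i\le B, \tag{4}$$

$$n_i\,\partial_jm_i=-w_{ij}\,m_i\,(1-\alpha_{ij}m_i). \tag{5}$$

**Lemma 1.** *Let $i\ne j$.*

*(a) $\ln n_i$ is concave, $m_i$ is nondecreasing in $x_i$, and $\alpha_{ij}\ge-w_{ij}/n_j$.*

*(b) $m_i$ is nonincreasing in $x_j$, and $\alpha_{ij}m_i\le1$. If $N\ge3$, deleting ISP $j$ with the other coordinates fixed does not lower $m_i$.*

*(c) If $x_i\ge x_j$, then $m_i\ge m_j$ and $\alpha_{ij}\le\alpha_{ji}$.*

*(d) If $z=x_i-\max_{l\ne i}x_l\ge0$, then $n_i\ge1/N$, $m_i\ge\mu$ and $z\le m_i\ln(Nn_i)$.*

*Proof.* (a) The integrand of (1) is log-concave in $(x,y)$, so $\ln n_i$ is concave. The other two claims restate $\partial_i^2\ln n_i\le0$ and $\partial_i^2\ln n_j\le0$.

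(b) By (4), $1/m_i$ is the mean of the nondecreasing function $-f_i'/f_i$ under the weight $f_i\prod_{l\ne i}F_l$. Raising $x_j$ multiplies this weight by a nondecreasing factor, and so does restoring a deleted ISP $j$. Chebyshev's inequality gives both comparisons, and (5) then gives $\alpha_{ij}m_i\le1$.

(c) Exchanging $x_i$ and $x_j$ turns $m_i$ into $m_j$. By (a) and (b), this exchange cannot raise $m_i$. Since $f'/f$ is nonincreasing,

$$w_{ij}(\alpha_{ji}-\alpha_{ij})=\int(f_i'f_j-f_if_j')\prod_{l\ne i,j}F_l\ge0 .$$

(d) Raising all other coordinates to $x_i$ lowers $n_i$ to $1/N$ and $m_i$ to $\mu$. If instead $x_i$ is lowered by $z$, it remains a largest coordinate, so the share of ISP $i$ remains at least $1/N$. Concavity then yields $\ln(1/N)\le\ln n_i-z/m_i$. ∎

**Lemma 2.** *The map $x\mapsto s$ in (2) is a homeomorphism of $\mathbb R^N$, and its inverse gives the unique equilibrium of Stage 3. The coordinates of $x$ and $s$ are ordered alike. If $s\ge0$, then $x_i\ge-\mu$ for all $i$. The functions $\bar n$ and $\bar\pi$ are continuous and strictly increasing, with ranges $[1/N,1)$ and $[\mu/N,\infty)$.*

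*Proof.* The derivative of $(s_i-x_i)n_i$ in $x_i$ has the sign of $s_i-x_i-m_i$, which is strictly decreasing in $x_i$. Hence (2) characterizes equilibrium.

Let $x\mapsto s$ and $x'\mapsto s'$, and let $i$ maximize $x_i-x_i'$. Lemma 1(b) and translation invariance give $m_i(x)\ge m_i(x')$. Therefore

$$\max_i(x_i-x_i')\le\max_i(s_i-s_i'). \tag{6}$$

It follows that $\|x-x'\|_\infty\le\|s-s'\|_\infty$. The map is thus injective, with closed image and continuous inverse. Its image is open by invariance of domain, so the map is onto.

Lemma 1(c) gives the claim about order. Taking $s=0$ and $x=(-\mu,\dots,-\mu)$ in (6) shows that $s'\ge0$ implies $x'_i\ge-\mu$.

Against a passive G, all neutral ISPs have the same $x_j$. The gap $z=x_0-x_j$ satisfies $\tilde p=z+m_0-m_j$. By Lemma 1, the right side is a continuous increasing bijection of $[0,\infty)$ as a function of $z$. As $z$ grows, $n_0$ increases strictly to 1, while $m_0$ is nondecreasing and at least $z/\ln N$. This proves the last claim. ∎

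We may now regard G as choosing $x$, with loss $C(x)=\sum_i n_i(x_i+m_i)$. The next lemma controls her choices even when she treats the neutral ISPs unequally.

**Lemma 3.** *Let $\kappa_{ij}=2m_i-\alpha_{ij}m_i^2$. Then $\kappa_{ij}>0$, and*

$$\partial_jC=n_j+\sum_{i\ne j}w_{ij}\,\big(x_j-x_i+\kappa_{ji}-\kappa_{ij}\big). \tag{7}$$

*Each term of the sum with $x_i\le x_j$ is nonnegative.*

*Proof.* Positivity follows from $\alpha_{ij}m_i\le1$. By (5), $\partial_j(n_im_i)=-w_{ij}\kappa_{ij}$ for $i\ne j$. By translation invariance,

$$\partial_j(n_jm_j)=-\sum_{i\ne j}\partial_i(n_jm_j)=\sum_{i\ne j}w_{ij}\kappa_{ji}.$$

Also $\partial_j\sum_in_ix_i=n_j+\sum_{i\ne j}w_{ij}(x_j-x_i)$. Adding these identities gives (7).

Suppose $x_i\le x_j$. Then $\alpha_{ij}\ge\alpha_{ji}$ and $m_i\le m_j$ by Lemma 1(c). Since $\alpha_{ji}m_j\le1$, the function $m\mapsto2m-\alpha_{ji}m^2$ is nondecreasing on $[0,m_j]$. Hence $\kappa_{ij}\le2m_i-\alpha_{ji}m_i^2\le\kappa_{ji}$. ∎

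Next we bound the rate at which the leading neutral ISP can take customers from ISP 0.

**Lemma 4.** *Let $N\ge3$ and $j\ge1$, and suppose that $x_0\ge x_j\ge x_l$ for all $l\ne0,j$. Let $\hat n$ be the share of ISP 0 when ISP $j$ is deleted and the other coordinates are fixed. Then*

$$\frac{m_0w_{0j}}{n_j}\le\frac{\hat n}{1-\hat n},\qquad n_0\ge\hat n\max\Big\{\frac12,\,1-\hat n\Big\}.$$

*Proof.* Let $H=\prod_{l\ne0,j}F_l$, so that $\hat n=\int f_0H$ and $1-\hat n=\int F_0H'$. For $i\in\{0,j\}$, the support of $f_i$ contains that of $H'$. Where $f_i>0$, the ratio

$$\rho_i=\frac{H'}{f_iH}=\sum_{l\ne0,j}\frac{f_l}{f_i}\cdot\frac1{F_l}$$

is nonincreasing, because $x_l\le x_i$.

The quantity $w_{0j}/n_j$ is the mean of the nonincreasing function $f_0/F_0$ under the weight $F_0f_jH$. Multiplying this weight by $\rho_j$ gives

$$\frac{w_{0j}}{n_j}\le\frac{\int f_0H'}{1-\hat n}.$$

After the deletion, the margin of ISP 0 is $\hat n/\int f_0H'$, which is at least $m_0$ by Lemma 1(b). This proves the first inequality.

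Since $F_j\ge F_0$, the ratio $n_0/\hat n$ is at least the mean of $F_0$ under the weight $f_0H$. By Chebyshev's inequality, this mean is at least the mean under $f_0$, which is $1/2$. It is also at least the mean under $f_0H\rho_0=H'$, which is $1-\hat n$. ∎

**Proof of Theorem 1.** The ISP with the largest $s_i$ has share at least $1/N$. Hence, for $s\ge0$,

$$C\ge\max_i s_i/N. \tag{8}$$

Since $C$ is continuous in $s$, a solution exists. Fix one.

Lowering $x_j$ alone does not lower any $s_i$ with $i\ne j$, by Lemma 1(b). Therefore

$$\partial_jC\le0\quad\text{whenever the constraint on } s_j\text{ is slack}. \tag{9}$$

*Part 1.* Let $x_j$ be a largest coordinate of $x$. Lemma 3 gives $\partial_jC\ge n_j>0$, so the constraint on $s_j$ binds. But $s_j\ge s_0\ge\tilde p>0$. Hence $j=0$ and $s_0=\tilde p$, and every neutral ISP $l$ has $x_l<x_0$ and $0\le s_l<\tilde p$.

*Part 2.* By Part 1, $n_0\ge1/N$. This suffices for $N=2$, where $\nu=1/2$. Let $N\ge3$, and let $j$ be a neutral ISP with the largest $x_j$. By hypothesis, $s_j>0$. Put

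$$z=x_0-x_j,\qquad \xi=m_0w_{0j}/n_j .$$

By (9) and Lemma 3,

$$0\ge\partial_jC\ge n_j-w_{0j}(z+\kappa_{0j}).$$

Lemma 1(a) gives $\kappa_{0j}\le m_0(2+\xi)$. Consequently,

$$1\le\xi\Big(\frac z{m_0}+2+\xi\Big). \tag{10}$$

Let $K=\ln(Nn_0)+5/2$, so that $K\ge5/2$. If $\xi\le1/2$, then (10) and Lemma 1(d) give $\xi\ge1/K$. If $\xi>1/2$, this bound is immediate. The first inequality of Lemma 4 now gives $\hat n\ge1/(K+1)$.

The function $t\mapsto t\max\{1/2,1-t\}$ is increasing on $[0,1]$. The second inequality of Lemma 4 therefore gives $n_0\ge K/(K+1)^2$, and so

$$\frac1{n_0}\le K+2+\frac1K<5+\ln(Nn_0).$$

The function $t\mapsto t(5+\ln Nt)$ is increasing wherever it is positive. Hence $n_0\ge\nu_N$.

It remains to prove $n_0\ge\nu_f$ when $b<\infty$. We may assume $n_0\le1/10$. Lemma 4 gives $\hat n\le2n_0\le1/5$, and then $\xi\le5n_0/2\le1/4$. By (10), $\xi z/m_0\ge7/16$. By (4), $m_0\ge n_0/B$, so $\xi/m_0\le5B/2$. Thus

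$$z\ge\frac7{40B}>\frac1{6B}.$$

Every user with $\varepsilon_0>b-z$ joins ISP 0, which gives $n_0\ge\nu_f$.

*Part 3.* Suppose G is not passive. The passive response is feasible, so

$$\tilde p\,n_0<C\le\tilde p\,\bar n(\tilde p)\le\tilde p\,\nu .$$

This contradicts Part 2. ∎

**Proof of Theorem 2.** For fees up to $\tilde p^*$, G is passive, and $\bar\pi$ is strictly increasing. Now let $\tilde p\ge\tilde p^*$. If G is passive, then $n_0=\bar n(\tilde p)\ge\nu$. Otherwise Theorem 1(2) gives $n_0\ge\nu$. Finally, $\pi_0=n_0m_0$, and $m_0\ge\max\{\mu,n_0/B\}$ by Lemma 1(d) and (4). ∎

### B. Proof of Theorem 3

If G refuses, then $s_0=0$, and her loss relative to $V$ is $Vn_0+C$. She can always hold this loss to $V/N$ by choosing $s=0$. We first bound what she can achieve with discounts.

**Lemma 5.** *If G refuses, her loss is at least $\min\{V,(N-1)\mu\}/N$.*

*Proof.* Put $k=N-1$, and translate $x$ so that $x_0=0$. By Lemmas 2 and 1(c), $0\le x_j\le s_j-s_0=s_j$ for all $j\ge1$. Let $D=F^k-\prod_{j=1}^kF_j\ge0$. Then

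$$\frac1N-n_0=\int fD .$$

For each user, $\max_i(x_i+\varepsilon_i)-\max_i\varepsilon_i$ is at most the coordinate $x_j$ of the ISP she chooses. Taking expectations,

$$C\ge\sum_jx_jn_j\ge\mathbb E\max_i(x_i+\varepsilon_i)-\mathbb E\max_i\varepsilon_i=\int FD .$$

On $(-\infty,b)$, telescoping gives

$$\frac{D}{fF^{k-1}}=\sum_{j=1}^k\Big(\int_0^{x_j}\frac{f(y-t)}{f(y)}\,dt\Big)\prod_{1\le l<j}\frac{F_l}{F},$$

which is nondecreasing in $y$. On this interval, the weight $FD$ is therefore $fF^k$ times a nondecreasing factor. Applying Chebyshev's inequality to $f/F$ yields

$$\int fD\le\frac{\int f^2F^{k-1}}{\int fF^k}\int FD=\frac1{k\mu}\int FD,$$

where the equality is (2) and (4) at $x=0$. Hence the loss is at least $Vn_0+k\mu(1/N-n_0)$. Since $0\le n_0\le1/N$, the lemma follows. ∎

**Proof of Theorem 3.** We first show that, after any response of G,

$$-x_0n_0\le\mu/N. \tag{11}$$

This is clear if $x_0\ge0$. Otherwise, lower every $x_j$ with $j\ge1$ to $-\mu$, which by Lemma 2 can only raise the left side. The result is the payoff of a unilateral deviation in the neutral market, so it is at most $\mu/N$. In particular, ISP 0 earns at most $\mu/N$ when G refuses.

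*Existence.* An optimal response loses at most $V/N$, so (8) gives $s_i\le V$ for all $i$. Fees above $V$ are therefore refused. For $\tilde p\in[0,V]$, G may restrict herself to accepting or refusing, with prices in $[0,V]$ on the ISPs she serves. This set is compact and the payoffs are continuous on it.

Let G break ties in favor of ISP 0. By Berge's maximum theorem, the payoff of ISP 0 is upper semicontinuous on $[0,V]$. It attains a maximum there, which is at least $\mu/N$. By (11), no higher fee does better.

*Part 1.* By Theorem 1(1), every solution of (3) lies in $[0,\tilde p]^N$. At $s=0$, (7) gives $\partial_jC=1/N$. By continuity and (9), the only solution of (3) for a small $\tilde p>0$ is the passive one. Its loss tends to zero with $\tilde p$, so by Lemma 5, G strictly prefers to accept. ISP 0 then earns $\bar\pi(\tilde p)>\mu/N$. Thus $\Gamma>1$ in equilibrium, which excludes both a zero fee and a refusal.

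*Part 2.* For $1\le X\le5$ the claim follows from Part 1. Let $X>5$, and let $\gamma\in(1,X)$ solve $\gamma(5+\ln\gamma)=X$. Consider the fee with $\bar\pi(\tilde p)=\gamma\mu/N$.

Since $m_0\ge\mu$, we have $N\bar n\le\gamma$. Hence $\bar n\,(5+\ln N\bar n)\le X/N\le1$, so $\bar n\le\nu_N$ and $\tilde p\le\tilde p^*$. By Theorem 1(3), G is passive if she accepts. With $z=x_0-x_j$, Lemma 1(d) bounds her loss:

$$\tilde p\,\bar n=\bar n\,(z+m_0-m_j)\le\bar\pi\,(1+\ln N\bar n)\le\frac\mu N\,\gamma(1+\ln\gamma)=\frac\mu N\,(X-4\gamma).$$

This is strictly less than $\mu(X-1)/N\le\min\{V,(N-1)\mu\}/N$. By Lemma 5, she accepts. Therefore every equilibrium has $\Gamma\ge\gamma\ge X/(5+\ln X)$.

*Part 3.* Since G accepts,

$$\tilde p\,n_0\le C\le V/N. \tag{12}$$

Together with (11), this gives $\pi_0=(\tilde p-x_0)n_0\le(V+\mu)/N$.

Next, $x_0-x_j\le s_0-s_j\le\tilde p$ for all $j\geq1$. By (4), $n_0\le n_0(\tilde p,0,\dots,0)\le1/N+B\tilde p$. Hence $(n_0-1/N)^2\le B\tilde p\,n_0\le BV/N$.

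*Part 4.* Neither $\tilde p^*$ nor problem (3) depends on $V$. By (8), a refusal loses at least $Vn_0+\max_is_i/N$. Since $n_0$ is positive and continuous in $s$, the infimum of this expression tends to infinity with $V$. For large $V$, G therefore accepts every fee in $[0,\tilde p^*]$, and the equilibrium fee is at least $\tilde p^*$. It is accepted by Part 1, and the argument for Theorem 2 gives $n_0\ge\nu$. ∎

### C. Proof of Theorem 4

For logit demand, $n_i=e^{x_i}/\sum_le^{x_l}$, $m_i=1/(1-n_i)$ and $\mu=N/(N-1)$. Thus

$$s_0-s_j=\sigma(n_0)-\sigma(n_j),\qquad \sigma(y)=\ln y+\frac1{1-y}.$$

Let $\tilde p>0$. Every vector of positive shares arises from exactly one $s\in\mathbb R^N$ with $s_0=\tilde p$. By Theorem 1(1), problem (3) therefore amounts to choosing shares that maximize

$$\sum_{j\ge1}n_j\big(\sigma(n_0)-\sigma(n_j)\big)\qquad\text{subject to}\qquad\sigma(n_0)-\sigma(n_j)\le\tilde p\ \ (j\ge1).$$

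The function $\sigma$ is increasing, and $y\sigma(y)$ is strictly convex. Averaging unequal neutral shares thus preserves feasibility and raises the objective. At an optimum, all of them equal $y=(1-n_0)/(N-1)\le1/N$.

Lowering $n_0$ along this symmetric family preserves feasibility, so the derivative of the objective in $n_0$ is nonnegative:

$$0\le\frac1{n_0}+\frac1{(1-y)^2}-\ln\frac{n_0}y\le\frac1{n_0}+4-\ln(Nn_0). \tag{13}$$

Under full coverage with $\tilde p\ge\tilde p^*$, we also have $n_0\ge\nu_N$. Hence $r=1/n_0$ satisfies

$$\ln N-4\le r+\ln r\le\ln N+5,$$

which proves the first claim.

Under free refusal, put $\gamma=Nn_0\ge1$. We have $\tilde p\ge s_0-s_j\ge\ln(n_0/y)\ge\ln\gamma$, so (12) gives $\gamma\ln\gamma\le V$. Combining this with (13),

$$\gamma(\ln\gamma-4)\le\min\{N,V\}\le\mu X .$$

As $X\to\infty$, we have $N\to\infty$ and $\mu\to1$, and (13) gives $n_0\to0$. Hence

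$$\Gamma=\frac{\gamma}{\mu(1-n_0)}\le(1+o(1))\frac X{\ln X}.$$

Theorem 3(2) supplies the matching lower bound. ∎

### D. Proof of Theorem 5

Let $g$ be the density of $\theta$, and let $(-\ell,\ell)$ be the interior of its support, where $\ell\le\infty$. For $z=x_0-x_1$, write

$$n=\Pr(\theta\le z),\qquad u=1-n,\qquad h=g(z)/u .$$

On $[0,\ell)$, the density $g$ is nonincreasing and locally Lipschitz, and $h$ is nondecreasing.

*Stage 3.* Both demands are log-concave. An equilibrium in which both ISPs have customers is therefore characterized by the margins $m_0=n/g$ and $m_1=u/g$, that is, by

$$s_0-s_1=\Delta(z):=z+\frac{2n-1}{g(z)}.$$

The function $\Delta$ is odd, continuous and strictly increasing.

ISP 0 serves everyone in equilibrium exactly when $z=\ell<\infty$, $x_1\ge s_1$ and $s_0-x_0\ge1/g(\ell^-)$. These conditions can be met if and only if $s_0-s_1\ge\Delta(\ell^-)$. The case of ISP 1 is symmetric. Thus Stage 3 always has an equilibrium, and its shares are unique.

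*Stage 2.* Let $\tilde p>0$ and $\Phi(z)=u\Delta(z)$. If $s_1\ge s_0$, or if one ISP serves everyone, G loses at least $\tilde p$. The least loss with which she can induce $z\in(0,\ell)$ is

$$\max\{\tilde p,\Delta(z)\}-\Phi(z).$$

This is below $\tilde p$ for small $z$. Where $\Delta\ge\tilde p$, it equals the strictly increasing function $n\Delta$. Hence G maximizes $\Phi$ over $\{z\in[0,\ell):\Delta(z)\le\tilde p\}$.

Since $g$ is nonincreasing, $\Delta'\ge3$ almost everywhere and $zg(z)\le n-1/2$. Therefore, almost everywhere,

$$\Phi'=u\Delta'-zg-(2n-1)\ge6\Big(\frac34-n\Big). \tag{14}$$

On the other hand, $\Phi=uz+(2n-1)/h$, and $zh(z)\ge\int_0^zh=-\ln(2u)$. Therefore, almost everywhere,

$$\Phi'\le u(3-zh)\le u\big(3+\ln(2u)\big). \tag{15}$$

The function $\Phi$ is locally Lipschitz, so it increases strictly while $n<3/4$ and decreases strictly once $u<e^{-3}/2$. Its maximizers on $[0,\ell)$ form a nonempty compact set $Z$, on which $3/4\le n\le1-e^{-3}/2$.

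*Stage 1.* G never chooses $z>\max Z$, and she chooses a point of $Z$ whenever $\tilde p\ge\Delta(\max Z)$. The payoff $n^2/g(z)$ of ISP 0 is strictly increasing in $z\ge0$. Hence every equilibrium has $\min Z\le z\le\max Z$, which proves the bounds on the share. An equilibrium is obtained when G always takes her largest optimal $z$ and $\tilde p=\Delta(\max Z)$.

The neutral payoff is $1/(4g(0))$, so $\Gamma=4n^2g(0)/g(z)$. Since $2ug(0)=uh(0)\le g(z)\le g(0)$,

$$\frac94\le4n^2\le\Gamma\le\frac{2n^2}{u}\le4e^3-4+e^{-3}.$$

For the uniform density, (14) is an equality and $g(z)=g(0)$, so both lower bounds are attained. For the Laplace density, $h$ is constant, (15) is an equality and $g(z)=2ug(0)$, so both upper bounds are attained. ∎
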